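# Limits of Reweighting for Spectral Ranking with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-random adversary may raise the probability of comparing any pair of items above a base rate $p$. Lee, Makur, and Singh proposed to protect spectral Bradley–Terry–Luce (BTL) estimation from such an adversary by reweighting the comparison graph. We compute exactly how much damage the adversary can do, and we show that on sparse graphs reweighting prevents none of it. If the scores have dynamic range $h>3$, the adversary can multiply the top-$K$ recovery threshold of the unweighted spectral method by any factor below $(1+h)^2/(8(h-1))$, and by no more. When $np=n^{o(1)}$, every graph-based reweighting that restores the spectral gap loses at least the same factor. The density at which reweighting can give full protection is $p=n^{-\Theta(1/h)}$. We also find the exact minimax constant for the normalized $\ell^\infty$ loss and show that the unweighted method attains it against every adversary.

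## 1 Introduction

In the BTL model, each of $n$ items has a score $\alpha_i>0$, and $i$ beats $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. The spectral method, or rank centrality [13], estimates the scores by the stationary distribution of a random walk that moves from losers to winners. Suppose each pair is selected with probability $p$ and then compared $k$ times. The entrywise error is then of the optimal order $\sqrt{\log(n)/(npk)}$ [2].

Lee, Makur, and Singh [9] studied what survives when an adversary selects the pair $(i,j)$ with any probability $q_{ij}\ge p$. They recovered the optimal order for the unweighted method under a spectral gap condition and a variation condition. To remove these conditions, they reweighted the edges so as to restore the spectral gap, using only the observed graph. This gives the optimal order when $np\gtrsim\sqrt n$, and they asked about sparser graphs. Yang and Ma [16] have since shown that the unweighted method is within a logarithmic factor of optimal against every adversary.

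These bounds hide constants that depend on the scores, so they do not tell us whether added comparisons cause any harm. *We ask how much the adversary can hurt the spectral method, and whether any reweighting of the graph can bring back its Erdős–Rényi performance.*

The harm is real and grows linearly with the dynamic range, but the spectral gap is not its cause. The spectral method gives too much influence to comparisons against strong opponents. An adversary can therefore make an item's estimate noisier by giving it additional strong opponents. If this is done to only $o(1/p)$ items, the graph does not reveal which opponents are the strong ones, and a reweighting has no way to discount them.

### 1.1 Contributions

Write $p=n^{-\theta+o(1)}$.

- We determine the worst-case error of the unweighted method, with its leading constant, for every profile of finitely many score levels (Theorem 3.1). The adversary replaces a constant $V_{\rm ER}$ by an explicit constant $V_{\rm SR}$. The two can differ if and only if $h>3$.
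- For the loss used in [9], the minimax error is $(1+o(1))\frac{1+h}{\sqrt h}\sqrt{2\log(n)/(npk)}$, and the unweighted method attains it (Theorem 3.2).
- Our main result is a single adversary that forces the constant $\max\{V_{\rm ER},\theta V_{\rm SR}\}$ on every gap-restoring reweighting, whatever its running time (Theorem 4.1). For $\theta=1$, leaving the graph unweighted is therefore exactly optimal among these rules. For completely arbitrary weights, the bound on the largest relative error holds up to a factor of two.
- Reweighting does help on very dense graphs. We locate the critical value of $\theta$ within a factor of two (Theorem 4.3 and Corollary 4.4).

### 1.2 Related Work

On Erdős–Rényi graphs, Chen, Gao, and Zhang [1] found sharp top-$K$ thresholds and showed that the spectral method has a worse constant than maximum likelihood. Gao, Shen, and Zhang [6] proved an entrywise expansion on these graphs. The leading term $\xi_i$ below and the form of its variance come from these works.

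The reweighting used in [9] is due to Yang, Chen, Orecchia, and Ma [15]. The best bound we know for the unweighted spectral method under unrestricted semi-random sampling is $O(\log^{3/2}(n)/\sqrt{npk})$ [16]. That result also covers sparser graphs than ours and adversaries that see outcomes. Han, Luo, and Xu [7] bound the maximum likelihood error on general graphs. None of these works gives a lower bound for reweighting.

It is known that an inefficient estimator can get worse with more data [11]. Moitra, Perry, and Wein [12] showed that a helpful adversary can move the threshold for community detection. Our rule for dense graphs follows the idea of Cheng and Ge [3] of matching the complete graph spectrally. The outcome-dependent weights in Proposition 4.5 are from [10, 4].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, use $\mathbf 1$ for the all-ones vector, and use $\|\cdot\|$ for the spectral norm. "With high probability" means with probability tending to one. Constants $c,C>0$ may depend on $h$ and on the score profile, and may change from line to line.

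## 2 Problem Formulation

### 2.1 Bradley–Terry–Luce Model

Fix $h>1$. The scores lie in $[1,h]$, and $\pi_i=\alpha_i/\sum_j\alpha_j$. Item $j$ beats item $i$ with probability $p_{ij}=\alpha_j/(\alpha_i+\alpha_j)$.

A *profile* consists of fixed levels $1\le y_1\le\dots\le y_r=h$ and fixed probabilities $\mu_1,\dots,\mu_r>0$. We write $\mu=\sum_a\mu_a\delta_{y_a}$. Each item independently joins class $B_a$ with probability $\mu_a$. Items in $B_a$ have score $y_a^{(n)}\in[1,h]$, where $y_a^{(n)}\to y_a$. Two classes may share a limit, which allows a vanishing top-$K$ gap.

### 2.2 Semi-Random Observation Graph Model

An *adversary* sees the classes and chooses $q_{ij}\in[p,1]$. Each pair becomes an edge of the graph $\mathcal G$ independently with probability $q_{ij}$. Each edge receives $k$ independent comparisons, and $\hat p_{ij}$ is the fraction in which $j$ beats $i$. The guarantees of [9] are uniform over scores and sampling probabilities, so they cover such adversaries.

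Throughout, $k=k_n\ge1$ is arbitrary, and
$$p\to0,\qquad \frac{np}{\log^3 n}\to\infty,\qquad \frac{\log(1/p)}{\log n}\to\theta\in[0,1].$$
We measure errors in units of
$$\varepsilon=\sqrt{\frac{2\log n}{npk}}.$$

### 2.3 Spectral Estimation and Reweighting Rules

Let $w_{ij}\in[0,1]$ be symmetric weights supported on the edges. Put $d_i=\sum_jw_{ij}$. Let $L^W$ be the weighted Laplacian and $\lambda$ its second smallest eigenvalue. The estimate $\hat{\boldsymbol\pi}$ is the stationary distribution of the stochastic matrix $\hat S$ with off-diagonal entries $w_{ij}\hat p_{ij}/\max_l d_l$. Define
$$u_i=\frac{\hat\pi_i}{\pi_i}-1,\qquad \mathrm{err}_a=\max_{i\in B_a}|u_i|.$$
If there is no unique stationary distribution, we count the error as infinite.

A *rule* is any randomized map from graphs to weights. It may know $p$, $k$, the profile, and the adversary's strategy. It sees neither the class labels nor the outcomes.

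A rule is *gap-restoring* if $\lambda/\sqrt{np\log^3n}\to\infty$ in probability against every adversary. This asks much less than the bound $\lambda\ge cnp$ achieved by the matrix multiplicative weights (MMWU) rule of [15, 9]. The *unweighted* rule, which gives every edge weight one, is also gap-restoring (see Appendix A).

## 3 Main Results on the Unweighted Spectral Method

### 3.1 The Exact Price of the Adversary

For $x\in[1,h]$ and a finite nonzero measure $\nu$ on $[1,h]$, let
$$A(x,\nu)=\int xy\,d\nu(y),\qquad D(x,\nu)=\int\frac{xy}{x+y}\,d\nu(y),\qquad V(x,\nu)=\frac{A(x,\nu)}{D(x,\nu)^2}.$$
With $\rho=\rho(x)=(x+h)D(x,\mu)/A(x,\mu)$, define
$$V_{\rm ER}(x)=V(x,\mu),\qquad V_{\rm SR}(x)=V_{\rm ER}(x)\cdot\begin{cases}1,&\rho\le2,\\[2pt] \dfrac{\rho^2}{4(\rho-1)},&\rho>2,\end{cases}\qquad V_{\max}=\frac{(1+h)^2}{h}.$$
Lemma 5.2 shows that $V_{\rm SR}(y_a)=V(y_a,\mu+t_a\delta_h)$ for some $t_a\in[0,1)$. This suggests the following strategy.

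**Definition (The Adversary $\mathsf{Adv}(m)$).** Call the items of $T=[m]$ *targets*. For $i\in T\cap B_a$ and $j\in B_r\setminus T$, set $q_{ij}=(1+t_a/\mu_r)p$. For all other pairs, set $q_{ij}=p$.

This is a stochastic block model whose edge probabilities are within a constant factor of each other. With high probability, its degrees are at most $2np$ and its unweighted Laplacian has $\lambda\ge np/2$. In particular, it does not destroy the spectral gap.

**Theorem 3.1 (Exact Error of the Unweighted Method).** *For the unweighted rule and each class $a$, the following hold with high probability.*

1. *Against every adversary, $\mathrm{err}_a\le(\sqrt{V_{\rm SR}(y_a)}+o(1))\,\varepsilon$.*
2. *Against $\mathsf{Adv}(\lfloor n/\log n\rfloor)$, $\mathrm{err}_a=(\sqrt{V_{\rm SR}(y_a)}+o(1))\,\varepsilon$.*
3. *If all $q_{ij}=p$, then $\mathrm{err}_a=(\sqrt{V_{\rm ER}(y_a)}+o(1))\,\varepsilon$.*

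Since $A\ge(x+1)D$, we have $\rho(x)\le(x+h)/(x+1)\le(1+h)/2$. Thus $V_{\rm SR}=V_{\rm ER}$ whenever $h\le3$. For $h>3$,
$$\sup_{\text{profiles},\,a}\frac{V_{\rm SR}(y_a)}{V_{\rm ER}(y_a)}=\frac{(1+h)^2}{8(h-1)}.\tag{1}$$
The supremum is approached at $y_a=1$ as $\mu\to\delta_1$, that is, when strong items are rare.

### 3.2 The Exact Minimax Constant

The next theorem shows exactly how far the bounds in [9, Theorems 3.1 and 4.2] can be improved in their own loss. It does not use a profile.

**Theorem 3.2 (Minimax Constant for the Normalized Loss).**

1. *Uniformly over $\boldsymbol\alpha\in[1,h]^n$ and $q_{ij}\in[p,1]$, the unweighted method satisfies, with high probability,*
$$\frac{\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_\infty}{\|\boldsymbol\pi\|_\infty}\le\max_i|u_i|\le(\sqrt{V_{\max}}+o(1))\,\varepsilon.$$
2. *Fix $0<v<V_{\max}$ and let all $q_{ij}=p$. For every estimator $\hat{\boldsymbol\pi}$, spectral or not, there are scores in $[1,h]^n$ for which $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_\infty/\|\boldsymbol\pi\|_\infty>\sqrt v\,\varepsilon$ with high probability.*

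This loss does not register the harm in (1), even for a fixed profile. Indeed, $x^2V(x,\nu)$ increases with $x$, and $\rho(h)<2$. Theorem 3.1 and Lemma 5.2 therefore bound the loss by $(\sqrt{V_{\rm ER}(h)}+o(1))\varepsilon$ against every adversary. The harm falls on items below the highest score level, and it matters when the top-$K$ boundary lies among them.

## 4 Main Results on the Weighted Spectral Method

### 4.1 A Lower Bound for Every Rule

**Theorem 4.1 (Lower Bound for Graph-Based Reweighting).** *Let the adversary be $\mathsf{Adv}(\lfloor1/(p\log n)\rfloor)$. Fix a class $a$ and a number*
$$0<v<\max\{V_{\rm ER}(y_a),\ \theta V_{\rm SR}(y_a)\}.$$

1. *For every gap-restoring rule, with high probability,*
$$\max_{i\in B_a}u_i>\sqrt v\,\varepsilon\qquad\text{and}\qquad\min_{i\in B_a}u_i<-\sqrt v\,\varepsilon.$$
2. *For every rule whatsoever, $\max_{i\in[n]}|u_i|>\frac12\sqrt v\,\varepsilon$ with high probability.*

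If $np=n^{o(1)}$, then $\theta=1$ and part 1 matches the upper bound in Theorem 3.1. No gap-restoring rule then improves the worst-case constant of the unweighted method, for any profile or any class. Taking $a=r$ gives the same conclusion for the normalized loss at every density.

The adversary adds only $O(n/\log n)$ edges in expectation, which is fewer than one per item. By averaging over the class labels, each rule also fails on some deterministic choice of scores and sampling probabilities.

**Corollary 4.2 (Shift of the Top-$K$ Threshold).** *Suppose exactly two classes, $a$ and $a+1$, have limiting level $x$. Let $y_{a+1}^{(n)}=(1+\Delta)y_a^{(n)}$, where $\Delta>0$ and $npk\Delta^2=8v\log n$ for a constant $v>0$. Let $K=|B_{a+1}\cup\dots\cup B_r|$, and select the $K$ largest entries of $\hat{\boldsymbol\pi}$. With high probability:*

1. *If $v>V_{\rm ER}(x)$ and all $q_{ij}=p$, the unweighted method recovers the top $K$ items.*
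2. *If $v>V_{\rm SR}(x)$, it does so against every adversary.*
3. *If $v<\max\{V_{\rm ER}(x),\theta V_{\rm SR}(x)\}$, every gap-restoring rule fails against the adversary of Theorem 4.1.*

*The unweighted method also fails for $v<V_{\rm ER}(x)$ when all $q_{ij}=p$, and for $v<V_{\rm SR}(x)$ against $\mathsf{Adv}(\lfloor n/\log n\rfloor)$.*

*Proof.* Here $\Delta=2\sqrt v\,\varepsilon$. Items $i\in B_a$ and $j\in B_{a+1}$ are strictly in the correct order if and only if $(1+\Delta)(1+u_j)>1+u_i$. All other pairs across the boundary are separated by a constant. Theorem 3.1 now gives parts 1 and 2. Theorem 4.1, applied with a slightly larger $v$, gives part 3. The last assertion follows in the same way from the two-sided lower bounds in Appendix D.2. ∎

### 4.2 When Reweighting Helps

The factor $\theta$ cannot be removed from Theorem 4.1. Define the *balanced rule* to return a weight matrix $W=(w_{ij})$ that satisfies
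$$\|W-p\mathbf 1\mathbf 1^{\mathsf T}\|\le\sqrt{np}\log n,\qquad \max_i|d_i-np|\le\sqrt{np}\log n.\tag{2}$$
This is a semidefinite feasibility problem. If it has no solution, the rule returns unit weights.

**Theorem 4.3 (Error Bound for the Balanced Rule).** *The balanced rule is gap-restoring. Against every adversary, with high probability,*
$$\mathrm{err}_a\le\Big(\sqrt{\max\{V_{\rm ER}(y_a),\ \theta V_{\max}\}}+o(1)\Big)\varepsilon.$$

Say that a gap-restoring rule gives *full protection* if $\mathrm{err}_a\le(\sqrt{V_{\rm ER}(y_a)}+o(1))\varepsilon$ with high probability for every profile, class, and adversary.

**Corollary 4.4 (Critical Density).** *Let $h>3$. Full protection is possible if $\theta\le4h/(1+h)^2$, and impossible if $\theta>8(h-1)/(1+h)^2$.*

*Proof.* The first claim follows from Theorem 4.3 and the bound $V_{\rm ER}\ge4$ in Lemma 5.2. The second follows from Theorem 4.1 and (1). ∎

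We do not close the gap between these two exponents. We also do not know whether the factor $\frac12$ in Theorem 4.1 can be removed. The requirement that a rule ignore the outcomes, however, is essential.

**Proposition 4.5 (Outcome-Dependent Weights).** *There is a two-pass weighted spectral method such that, against every adversary and with high probability, $\mathrm{err}_a\le(\sqrt{V_{\rm eff}(y_a)}+o(1))\varepsilon$, where*
$$V_{\rm eff}(x)=\Big(\int\frac{xy}{(x+y)^2}\,d\mu(y)\Big)^{-1}\le V_{\rm ER}(x).$$

## 5 Analysis and Proof Sketches for Main Results

The results rest on three lemmas. The full proofs of the theorems are in Appendix D.

### 5.1 The Error Is Local

Define
$$c_{ij}=\frac{w_{ij}\alpha_i\alpha_j}{\alpha_i+\alpha_j},\qquad c_i=\sum_jc_{ij},\qquad \xi_i=\frac1{c_i}\sum_jw_{ij}(\alpha_i+\alpha_j)(\hat p_{ji}-p_{ji}).$$

**Lemma 5.1 (Expansion Without Degree Conditions).** *There are constants $C_0,C$, depending only on $h$, with the following property. Fix scores in $[1,h]$, a graph, and weights with $\lambda\ge C_0\log^3n$. With probability $1-O(n^{-5})$, the matrix $\hat S$ has a unique stationary distribution, and*
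$$\max_i|u_i-\xi_i|\le\frac{C\log^2n}{\lambda\sqrt k}.$$

For a gap-restoring rule, the remainder is $o(\varepsilon)$. The proof, in Appendix B, reveals the outcomes in random order and follows the stationary distribution through rank-one updates.

### 5.2 The Worst Neighborhood

Let $\nu_i=(np)^{-1}\sum_jw_{ij}\delta_{\alpha_j}$. Since $w_{ij}^2\le w_{ij}$,
$$\operatorname{Var}(\xi_i)=\frac{\sum_jw_{ij}^2\alpha_i\alpha_j}{kc_i^2}\le\frac{V(\alpha_i,\nu_i)}{npk}.\tag{3}$$
With unit weights, the adversary in effect chooses a measure $\nu_i\ge\mu$.

**Lemma 5.2 (The Variance Functional).** *Let $\mu$ be any probability measure on $[1,h]$. Then $\max_{\nu\ge\mu}V(x,\nu)=V_{\rm SR}(x)$, attained at $\nu=\mu+t\delta_h$ for some $t\in[0,1)$. Moreover,*
$$4\le V_{\rm eff}(x)\le V(x,\mu)\le V_{\max}.$$

*Proof.* Write $A=A(x,\mu)$ and $D=D(x,\mu)$. Added mass that increases $D$ by $sD$ increases $A$ by at most $(x+h)sD=\rho sA$. Equality holds if the mass is placed at $h$. The largest ratio $V(x,\nu)/V(x,\mu)$ is therefore $\max_{s\ge0}(1+\rho s)/(1+s)^2$. The maximizer is $s=(1-2/\rho)_+$, which gives $V_{\rm SR}$. The required mass is $t=sD(x+h)/(xh)\le s<1$.

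The first two inequalities follow from $4xy\le(x+y)^2$ and Cauchy–Schwarz. For the last, the concave function $y/(x+y)$ lies above its chord $(xy+h)/((x+1)(x+h))$ on $[1,h]$. Also $(x+1)(x+h)/x\le2(1+h)$. Hence
$$D\ge\frac{A+h}{2(1+h)}\ge\frac{\sqrt{Ah}}{1+h}.\qquad∎$$

### 5.3 Weights That Cannot Distinguish Opponents

Let $\nu=(\nu_1,\dots,\nu_r)$ be a fixed positive vector, identified with $\sum_b\nu_b\delta_{y_b}$. Put $\bar\nu=\nu/\sum_b\nu_b$. Call an item $i$ *$(\nu,\delta)$-typical* if both of the following hold.

- For every $b$, it has at most $(\nu_b+\delta)np$ neighbors in $B_b$.
- There is a set $J_i$ of at most $\delta np$ neighbors such that, for every $b$,
$$\Big|\sum_{j\notin J_i}w_{ij}\big(\mathbb 1\{j\in B_b\}-\bar\nu_b\big)\Big|\le\delta d_i.\tag{4}$$

The set $J_i$ may carry any share of the weight. This freedom lets us handle arbitrary rules.

**Lemma 5.3 (Lower Bound Uniform in the Weights).** *Fix the classes, the graph, and weights with all $d_i>0$. Suppose that $B_a$ contains at least $n^{\gamma-o(1)}$ items that are $(\nu,\delta_n)$-typical, where $\gamma>0$ and $\delta_n\to0$. Let $\tau=\sqrt v\,\varepsilon$ with $0<v<\gamma V(y_a,\nu)$. Then, with high probability,*
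$$\max_{i\in B_a}\xi_i>\tau,\qquad\min_{i\in B_a}\xi_i<-\tau,\qquad\max_{j\in[n]}|u_j|>\tau/2.$$

This is proved in Appendix C by a change of measure. To deduce Theorem 4.1, we observe that most neighbors of a target are adjacent to no other target. Given the graph, their labels are independent and have almost the same distribution. So (4) holds for most targets, however the weights were chosen.

## 6 Examples

The numbers in this section are evaluations of the formulas above.

**Example 1 (Rare strong items).** Take levels $(1,1,h)$ with $h>3$, put the top-$K$ boundary between the first two classes, and let $\mu_3\downarrow0$. Then $V_{\rm ER}(1)\to4$ and $V_{\rm SR}(1)\to(1+h)^2/(2(h-1))$.

| $h$ | Threshold factor when $np=n^{o(1)}$ | Full protection possible if | Full protection impossible if |
|---|---|---|---|
| 20 | 2.90 | $\theta\le0.181$ | $\theta\ge0.345$ |
| 100 | 12.88 | $\theta\le0.039$ | $\theta\ge0.078$ |

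The density $np=\sqrt n$ of [9, Corollary 4.3] corresponds to $\theta=1/2$. There the MMWU rule has the optimal order, but full protection is impossible for every $h\ge13$.

**Example 2 (Arbitrary weights).** Take $\mu=(1-h^{-1/2})\delta_1+h^{-1/2}\delta_h$. As $h\to\infty$, we have $V_{\rm ER}(1)\sim V_{\rm ER}(h)\sim4\sqrt h$ and $V_{\rm SR}(1)\sim h/2$. Fix $\theta>0$. Under every rule, the adversary makes $\max_iu_i^2$ at least $(1-o_h(1))\theta\sqrt h/32$ times its unweighted Erdős–Rényi value. The loss is thus unbounded in $h$ even without any condition on the weights.

## Appendix A. Standard Tools

**Freedman's inequality [14].** Let $X_t$ be $\ell\times\ell$ martingale differences with $\|X_t\|\le R$. Suppose that $\|\sum_t\mathbb E_{t-1}X_tX_t^{\mathsf T}\|$ and $\|\sum_t\mathbb E_{t-1}X_t^{\mathsf T}X_t\|$ are almost surely at most $\sigma^2$. Then
$$\mathbb P\Big(\sup_t\Big\|\sum_{t'\le t}X_{t'}\Big\|\ge z\Big)\le2\ell\exp\Big(-\frac{z^2/2}{\sigma^2+Rz/3}\Big).$$

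**Finner's inequality [5].** Let events $\mathcal A_i$ be functions of independent variables, with each variable used by at most two events. Then $\mathbb P(\bigcap_i\mathcal A_i^c)\le\prod_i\mathbb P(\mathcal A_i^c)^{1/2}$. In particular, some $\mathcal A_i$ occurs with high probability if $\sum_i\mathbb P(\mathcal A_i)\to\infty$.

**The Erdős–Rényi subgraph.** Under the monotone coupling of [9], $\mathcal G$ contains a graph $\mathcal G_0\sim\mathsf{ER}(n,p)$ that is independent of the classes. By Freedman's inequality, with high probability its adjacency matrix satisfies (2), and every item has $(\mu_b+o(1))np$ neighbors of each class $b$ in $\mathcal G_0$. Any weights satisfying (2) have
$$\lambda\ge\min_id_i-\|W-p\mathbf 1\mathbf 1^{\mathsf T}\|\ge np/2$$
for large $n$. Adding edges cannot decrease $\lambda$. So the unweighted and balanced rules are both gap-restoring.

**An upper tail.** Suppose that $d_i\ge cnp$ and $\operatorname{Var}(\xi_i)\le(v+o(1))/(npk)$. Each comparison contributes at most $C/(npk)$ to $\xi_i$. Freedman's inequality gives, for fixed $z>0$,
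$$\mathbb P(|\xi_i|>\sqrt z\,\varepsilon)\le n^{-z/v+o(1)}.\tag{5}$$

## Appendix B. Proof of Lemma 5.1

Estimate (6) and Step 3 have reversible counterparts in [7, Proposition 1 and Lemma 2]. The use of a random order together with a matrix martingale is in the spirit of [8].

Let $L$ be the Laplacian with weights $c_{ij}$, so that $\frac12L^W\preceq L\preceq\frac h2L^W$. Write
$$\|\mathbf v\|_L^2=\mathbf v^{\mathsf T}L\mathbf v,\qquad \|\mathbf v\|_*^2=\mathbf v^{\mathsf T}L^\dagger\mathbf v\le\frac2\lambda\|\mathbf v\|_2^2,\qquad \eta=\sqrt{\frac{\log n}{\lambda k}}.$$
We use $\lambda\le\min\{n,2d_i\}$ throughout. The constants $C$ do not depend on $C_0$.

Let $\mathbf P_i=(c_{ij}/c_i)_j=\mathbf e_i-L\mathbf e_i/c_i$. Then $\|\mathbf P_i\|_2^2\le C/d_i$. Since $\|\mathbf e_i/c_i\|_L^2=1/c_i$, we get
$$\|L^\dagger\mathbf e_i-\mathbf e_i/c_i\|_L=\|\mathbf P_i\|_*\le\frac C{\sqrt{\lambda d_i}},\qquad\|\mathbf e_i\|_*\le\frac C{\sqrt{d_i}}.\tag{6}$$

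**Step 1: Revealing the outcomes.** Index the individual comparisons by $s\in[N]$, where $N\le kn^2$. If $s$ compares $j$ and $l$, let $Y_s$ indicate that $j$ wins, and put
$$\omega_s=\frac{w_{jl}}k,\quad \zeta_s=\omega_s(Y_s-\mathbb EY_s),\quad \mathbf b_s=\mathbf e_j-\mathbf e_l,\quad \mathbf a_s=\alpha_j\mathbf e_j+\alpha_l\mathbf e_l,\quad m_s=\min\{d_j,d_l\}.$$
Then
$$\zeta_s^2\le\frac{\omega_s}k\le\frac1{k^2},\qquad \sum_s\omega_s(\mathbf v^{\mathsf T}\mathbf b_s)^2\le2\|\mathbf v\|_L^2,\qquad \|\mathbf a_s\|_*^2,\ \|\mathbf b_s\|_*^2\le\frac C{m_s}\le\frac{2C}\lambda.\tag{7}$$
Also $|\mathbf v^{\mathsf T}\mathbf b_s|\le\|\mathbf v\|_L\|\mathbf b_s\|_*$, because $\mathbf b_s\perp\mathbf 1$.

Let $\Lambda=\lceil\log(Nn^{10})\rceil$. At each of $\Lambda N$ steps, draw $s$ uniformly and independently, and reveal $Y_s$ if it is still hidden. All outcomes are revealed with probability at least $1-n^{-10}$. Since $\Lambda\le C\sqrt k\log n$, we have $\Lambda\eta\le C/\sqrt{C_0}$.

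Define a Markov generator $Q_t$ at each time $t$. A revealed comparison contributes $\omega_s$ to the rate from its loser to its winner. A hidden comparison contributes the expected amounts to both rates. Thus $(Q_t)_{jl}+(Q_t)_{lj}=w_{jl}$, and
$$M_t:=-Q_t^{\mathsf T}\operatorname{diag}(\boldsymbol\alpha)=L-E_t,\qquad E_t=\sum_{s\text{ revealed}}\zeta_s\mathbf b_s\mathbf a_s^{\mathsf T}.$$
Let $H_t=L^{\dagger/2}E_tL^{\dagger/2}$. When $\|H_t\|\le1/2$, the matrix $G_t=L^{\dagger/2}(I-H_t)^{-1}L^{\dagger/2}$ inverts $M_t$ on $\mathbf 1^\perp$. The kernel of $M_t$ is then spanned by
$$\mathbf x_t=\mathbf 1+G_tE_t\mathbf 1,\qquad\text{with }\mathbf 1^{\mathsf T}\mathbf x_t=n.$$

**Step 2: Linear terms.** Condition on the order of revelation. For a fixed vector $\mathbf v$, (7) and Freedman's inequality give
$$\max_t|\mathbf v^{\mathsf T}E_t\mathbf 1|\le C\|\mathbf v\|_L\sqrt{\log(n)/k}\tag{8}$$
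with probability at least $1-n^{-10}$.

The increments of $H_t$ have norm at most $C/(\lambda k)$. Its two variance parameters are bounded by the suprema, over $\mathbf v\perp\mathbf 1$ with $\|\mathbf v\|_L\le1$, of
$$\frac Ck\sum_s\frac{\omega_s}{m_s}(\mathbf v^{\mathsf T}\mathbf b_s)^2\qquad\text{and}\qquad\frac Ck\sum_s\frac{\omega_s}{m_s}(\mathbf v^{\mathsf T}\mathbf a_s)^2.$$
The first is at most $C/(\lambda k)$. For the second, let $j$ be an endpoint of $s$ with $d_j=m_s$. Use $(\mathbf v^{\mathsf T}\mathbf a_s)^2\le Cv_j^2+C(\mathbf v^{\mathsf T}\mathbf b_s)^2$ and $\sum_{s\ni j}\omega_s=d_j$. This gives the bound $(C/k)(\|\mathbf v\|_2^2+1/\lambda)\le C/(\lambda k)$.

Apply Freedman's inequality to $H_t$, and apply (8) with $\mathbf v=L^\dagger\mathbf e_i$. For some $C_1=C_1(h)$, with probability $1-O(n^{-9})$,
$$\max_t\|H_t\|\le C_1\eta,\qquad\max_t\|L^\dagger E_t\mathbf 1\|_\infty\le C_1\eta.\tag{9}$$
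Take $C_0$ large enough that $C_1\eta\le1/4$. Call a time $t$ *good* if $\|H_t\|\le C_1\eta$ and $\|\mathbf x_t-\mathbf 1\|_\infty\le2C_1\eta$. Time $0$ is good.

**Step 3: A Green's function estimate.** Fix a good time and drop its subscript. Fix $i$ and put $\mathbf g=G^{\mathsf T}\mathbf e_i$. We claim that
$$\sum_{s\text{ hidden}}\frac{\omega_s}{m_s}|\mathbf g^{\mathsf T}\mathbf b_s|\le\frac{C\log n}\lambda.\tag{10}$$

Since $GM=I-\mathbf x\mathbf 1^{\mathsf T}/n$, we have $-Q\mathbf g=\mathbf f$, where
$$\mathbf f=\operatorname{diag}(\boldsymbol\alpha)^{-1}(\mathbf e_i-x_i\mathbf 1/n),\qquad\|\mathbf f\|_1\le3.$$
The measure $\sigma_j=\alpha_jx_j\in[1/2,3h/2]$ is stationary for $Q$, and $\boldsymbol\sigma^{\mathsf T}\mathbf f=0$. Hence $\mathbf v=e^{zQ}\mathbf f$ has $\boldsymbol\sigma$-mean zero and satisfies
$$\frac d{dz}\sum_j\sigma_jv_j^2=-\sum_{j\ne l}\sigma_jQ_{jl}(v_j-v_l)^2\le-\frac12\mathbf v^{\mathsf T}L^W\mathbf v\le-\frac\lambda{3h}\sum_j\sigma_jv_j^2.$$
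So $\|e^{zQ}\mathbf f\|_\infty\le Ce^{-\lambda z/(6h)}$, and $\mathbf g$ equals $\int_0^\infty e^{zQ}\mathbf f\,dz$ up to an additive constant.

Set $z_0=12h\log(n)/\lambda$ and $\bar{\mathbf g}=\int_0^{z_0}e^{zQ}|\mathbf f|\,dz\ge0$. Then
$$|g_j-g_l|\le\bar g_j+\bar g_l+\frac C{n^2\lambda}.$$
Stationarity gives $\|e^{zQ}|\mathbf f|\|_1\le2\boldsymbol\sigma^{\mathsf T}|\mathbf f|\le C$, and so $\|\bar{\mathbf g}\|_1\le Cz_0$. Moreover, $Q\bar{\mathbf g}\le e^{z_0Q}|\mathbf f|$ entrywise and $\sum_{l\ne j}Q_{jl}\le d_j$. It follows that
$$\sum_{l\ne j}Q_{jl}\bar g_l\le d_j\bar g_j+(e^{z_0Q}|\mathbf f|)_j.$$
A hidden comparison contributes at least $\omega_s/(1+h)$ to the rate in each direction. The left side of (10) is therefore at most
$$(1+h)\sum_j\frac1{d_j}\sum_{l\ne j}Q_{jl}|g_j-g_l|\le(1+h)\Big(2\|\bar{\mathbf g}\|_1+\frac C\lambda\Big),$$
which proves the claim.

**Step 4: The nonlinear remainder.** Suppose that the step after a good time reveals $s$. The new $H$ still has norm at most $1/2$, and $|\mathbf a_s^{\mathsf T}G\mathbf b_s|\le C/m_s$ by (7). Substitution into the kernel equation shows that the new vector is
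$$\mathbf x+\frac{\zeta_s\,\mathbf a_s^{\mathsf T}\mathbf x}{1-\zeta_s\,\mathbf a_s^{\mathsf T}G\mathbf b_s}\,G\mathbf b_s.$$
Let $\mathbf R_t=\mathbf x_t-\mathbf 1-L^\dagger E_t\mathbf 1$. Its $i$th coordinate changes by $\zeta_s\phi_s+\chi_s$, where
$$\phi_s=\big((\mathbf g-L^\dagger\mathbf e_i)^{\mathsf T}\mathbf b_s\big)\,\mathbf a_s^{\mathsf T}\mathbf 1+(\mathbf g^{\mathsf T}\mathbf b_s)\,\mathbf a_s^{\mathsf T}(\mathbf x-\mathbf 1),\qquad|\chi_s|\le\frac{C\omega_s}{km_s}|\mathbf g^{\mathsf T}\mathbf b_s|.$$
At a good time, $\|\mathbf g\|_L\le C/\sqrt\lambda$ and $\|\mathbf g-L^\dagger\mathbf e_i\|_L\le C\eta/\sqrt\lambda$. By (7),
$$\sum_s\omega_s\phi_s^2\le\frac{C\eta^2}\lambda,\qquad|\zeta_s\phi_s|+|\chi_s|\le\frac C{\lambda k}=\frac{C\eta^2}{\log n}.$$

Given the past, each hidden $s$ is drawn with probability $1/N$, and $\zeta_s\phi_s$ has mean zero. Together with (10), this shows that the increment $X$ of the $i$th coordinate of $\mathbf R_t$ satisfies
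$$|X|\le\frac{C\eta^2}{\log n},\qquad|\mathbb E_tX|\le\frac{C\eta^2}N,\qquad\mathbb E_tX^2\le\frac{C\eta^4}{N\log n}.$$

Let $t_*$ be the first time that is not good, capped at $\Lambda N$. Apply Freedman's inequality to the centered increments up to $t_*$, and take a union bound over $i$. With probability $1-O(n^{-9})$,
$$\|\mathbf R_{t_*}\|_\infty\le C\Lambda\eta^2\le C_1\eta,$$
where the second inequality holds for large $C_0$. On the event (9), this makes $t_*$ good. Hence $t_*=\Lambda N$.

**Step 5: Normalization.** Once all outcomes are revealed, $\hat S=I+Q/\max_ld_l$. Its stationary distribution is unique, and $1+u_i=x_i/(\boldsymbol\pi^{\mathsf T}\mathbf x)$. Note that $\xi_i=\mathbf e_i^{\mathsf T}E\mathbf 1/c_i$.

Apply (8) to $\mathbf v=L^\dagger\mathbf e_i-\mathbf e_i/c_i$ and to $\mathbf v=L^\dagger\boldsymbol\pi$. Both have $\|\mathbf v\|_L\le C/\lambda$, by (6) and $\|\boldsymbol\pi\|_2^2\le h/n$. Therefore
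$$|x_i-1-\xi_i|+|\boldsymbol\pi^{\mathsf T}\mathbf x-1|\le C\Lambda\eta^2+\frac C\lambda\sqrt{\frac{\log n}k}\le\frac{C\log^2n}{\lambda\sqrt k}.$$
The lemma follows. ∎

## Appendix C. Proof of Lemma 5.3

We begin with a standard change of measure, stated in a form that does not depend on the coefficients.

**Lemma C.1 (Tilting).** *Let $Y_s$ be independent Bernoulli variables with means $\bar p_s\in[\frac1{1+h},\frac h{1+h}]$ under $\mathbb P$, and means $\bar p_s+\Delta_s$ under $\mathbb P'$. Suppose that $\max_s|\Delta_s|=o(1)$ and, for a constant $\kappa$,*
$$\sum_s\frac{\Delta_s^2}{2\bar p_s(1-\bar p_s)}\le(\kappa+o(1))\log n.\tag{11}$$
*Then $\mathbb P(F>0)\ge n^{-\kappa-o(1)}$, uniformly over affine functions $F$ of the $Y_s$ with $\mathbb E'F>0$.*

*Proof.* Let $X=F-\mathbb E'F$. The means are bounded away from $0$ and $1$, so $\mathbb E'X^4\le C(\mathbb E'X^2)^2$. Hölder's inequality gives $\mathbb E'X_+=\frac12\mathbb E'|X|\ge c(\mathbb E'X^2)^{1/2}$. By Cauchy–Schwarz, $\mathbb P'(X\ge0)\ge c$. This also holds if $X$ is identically zero.

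Under $\mathbb P'$, the variable $Z=\log(d\mathbb P'/d\mathbb P)$ has mean at most $(\kappa+o(1))\log n$ and variance $O(\log n)$. By Chebyshev's inequality, the event $\{X\ge0,\ Z\le\mathbb E'Z+\log^{3/4}n\}$ has $\mathbb P'$-probability at least $c/2$. On this event, $F>0$ and $d\mathbb P/d\mathbb P'\ge n^{-\kappa-o(1)}$. ∎

*Proof of Lemma 5.3.* Write $A=A(y_a,\nu)$, $D=D(y_a,\nu)$, and $V=A/D^2$. Choose $v'\in(v,\gamma V)$ and put $\tau'=\sqrt{v'}\,\varepsilon$. Fix a typical item $i\in B_a$. Under $\mathbb P'$, raise its probability of winning each comparison against a neighbor $j$ by
$$\Delta_j=\tau'\,\frac DA\,\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\quad(j\notin J_i),\qquad\Delta_j=\tau'\frac{\alpha_i\alpha_j}{(\alpha_i+\alpha_j)^2}\quad(j\in J_i).$$
The terms from $J_i$ cancel exactly in the difference
$$c_i(\mathbb E'\xi_i-\tau')=\tau'\sum_{j\notin J_i}w_{ij}\Big(\frac DA\alpha_i\alpha_j-\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\Big).$$
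The bracket is a bounded function of the class of $j$, and its $\bar\nu$-mean is $o(1)$. By (4), the sum is $o(d_i)$. Thus $\mathbb E'\xi_i=(1+o(1))\tau'$.

The bounds on the neighbor counts and on $|J_i|$ show that the left side of (11) is at most
$$\frac{k\tau'^2}2\Big(\frac{D^2}{A^2}\,npA+o(np)\Big)=\Big(\frac{v'}V+o(1)\Big)\log n.$$
Lemma C.1 gives $\mathbb P(\xi_i>\tau)\ge n^{-v'/V-o(1)}$. Reversing the signs of the $\Delta_j$ gives the same bound for $\mathbb P(\xi_i<-\tau)$.

The same bound also holds for $\mathbb P(F_i>0)$, where
$$F_i=\sum_jw_{ij}\big[(1-\tfrac\tau2)\alpha_j\hat p_{ji}-(1+\tfrac\tau2)\alpha_i\hat p_{ij}\big]=c_i\xi_i-\frac\tau2\sum_jw_{ij}(\alpha_j\hat p_{ji}+\alpha_i\hat p_{ij}).$$
Indeed, $\mathbb E'F_i=c_i(\tau'-\tau+o(\varepsilon))>0$.

Each comparison involves only two items, and $v'/V<\gamma$. By Finner's inequality, with high probability each of the three events occurs for some typical $i\in B_a$.

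Finally, stationarity at $i$ reads
$$\sum_jw_{ij}\alpha_j(1+u_j)\hat p_{ji}=(1+u_i)\alpha_i\sum_jw_{ij}\hat p_{ij}.$$
If all $|u_j|\le\tau/2$, this forces $F_i\le0$. Hence $F_i>0$ implies $\max_j|u_j|>\tau/2$. ∎

## Appendix D. Proofs of the Main Results

Write $\beta_{ab}=1+t_a\mathbb 1\{b=r\}/\mu_r$ and $\nu^a=(\mu_b\beta_{ab})_b$. By Lemma 5.2, $V(y_a,\nu^a)=V_{\rm SR}(y_a)$. Let $a(i)$ denote the class of item $i$.

### D.1 Proof of Theorem 4.1

Here $mp\le1/\log n$, and $m=n^{\theta+o(1)}$ if $\theta>0$. Let $\mathcal F$ be generated by the graph, the rule's randomness, and the classes of the targets. The weights are $\mathcal F$-measurable.

*The posterior labels.* The likelihood of the graph depends on the class of a non-target $j$ only through the pairs $(i,j)$ with $i\in T$. Given $\mathcal F$, the classes of the non-targets are therefore independent, with
$$\mathbb P(j\in B_b\mid\mathcal F)\ \propto\ \mu_b\prod_{i\in T,\ i\sim j}\beta_{a(i)b}\prod_{i\in T,\ i\not\sim j}(1-p\beta_{a(i)b}).$$
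The last product is $1-O(1/\log n)$. Up to $O(1/\log n)$, this law equals $\mu$ if $j$ has no neighbor in $T$. It equals $\bar\nu^{a(i)}$, to the same accuracy, if $i$ is the only neighbor of $j$ in $T$.

*Most items are typical.* Set $\delta=(\log n)^{-1/2}$ and fix an item $i$. Let $\nu=\nu^{a(i)}$ if $i\in T$, and $\nu=\mu$ otherwise. Let $J_i$ consist of the following neighbors of $i$:

- those in $T$;
- those adjacent to a member of $T\setminus\{i\}$;
- the $\lceil\sqrt{np}\rceil$ neighbors with largest $w_{ij}$, breaking ties by index (all neighbors if there are fewer).

This set is $\mathcal F$-measurable. Since every $q_{jl}\le Cp$,
$$\mathbb E|J_i|\le Cmp+Cnp\cdot mp+\sqrt{np}+1=O(np/\log n).$$
Thus $|J_i|\le\delta np$ with high probability.

Outside $J_i$ we have $w_{ij}\le d_i/\sqrt{np}$. Given $\mathcal F$, the sum in (4) therefore has mean $O(d_i/\log n)$ and variance at most
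$$\sum_{j\notin J_i}w_{ij}^2\le\frac{d_i^2}{\sqrt{np}}.$$
By Chebyshev's inequality, (4) fails with probability $O(\log(n)/\sqrt{np})=o(1)$. It holds trivially if $d_i=0$.

Given only the class of $i$, its number of neighbors in $B_b$ is a sum of independent indicators with mean at most $\nu_bnp+O(mp)$. So the count condition also holds with high probability.

Each item is thus $(\nu,\delta)$-typical with probability $1-o(1)$, uniformly over items and rules. By Markov's inequality, with high probability $B_a$ contains at least $\mu_an/2$ items that are $(\mu,\delta)$-typical. If $\theta>0$, it also contains at least $\mu_am/2$ items that are $(\nu^a,\delta)$-typical.

*Conclusion.* Condition on the classes, the graph, and the weights. The outcomes retain their independent BTL laws, because the rule did not see them. If some $d_i=0$, there is no unique stationary distribution. This gives part 2 directly, and it has probability $o(1)$ in part 1.

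Otherwise, apply Lemma 5.3 with $(\nu,\gamma)=(\mu,1)$ or $(\nu^a,\theta)$, whichever gives the larger value of $\gamma V(y_a,\nu)$. This proves part 2. For part 1, apply it with a slightly larger $v$. Then use $\max_i|u_i-\xi_i|=o(\varepsilon)$ from Lemma 5.1. ∎

### D.2 Proof of Theorem 3.1

By Lemma 5.1, it suffices to study the $\xi_i$. Let $\mu^{(n)}=\sum_b\mu_b\delta_{y_b^{(n)}}$. The subgraph $\mathcal G_0$ ensures that, with high probability, $\nu_i\ge(1-o(1))\mu^{(n)}$ for all $i$. Apply Lemma 5.2 to $\mu^{(n)}$, and use $V(x,c\nu)=V(x,\nu)/c$ and continuity. This gives $V(\alpha_i,\nu_i)\le V_{\rm SR}(y_a)+o(1)$ for $i\in B_a$. If all $q_{ij}=p$, then $V(\alpha_i,\nu_i)=V_{\rm ER}(y_a)+o(1)$. The upper bounds follow from (3), (5), and a union bound.

Under $\mathsf{Adv}(\lfloor n/\log n\rfloor)$, with high probability every target of class $a$ has $(\nu_b^a+o(1))np$ neighbors in each $B_b$. With unit weights it is $(\nu^a,o(1))$-typical, with $J_i=\emptyset$. If all $q_{ij}=p$, every item is $(\mu,o(1))$-typical in the same way. Lemma 5.3 with $\gamma=1$ gives the matching lower bounds, for both signs of $u_i$. ∎

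### D.3 Proof of Theorem 3.2

For part 1, with high probability every $\nu_i$ has total mass at least $1-o(1)$. Lemma 5.2 and scaling give $V(\alpha_i,\nu_i)\le V_{\max}+o(1)$. Now apply (3), (5), and Lemma 5.1.

For part 2, choose $v<v_1<v_2<V_{\max}$. Put $\tau=\sqrt{v_1}\,\varepsilon$ and $m=\lfloor n/\log n\rfloor$. Give the first $m$ items independent scores, uniform on $\{h,he^{-2\tau}\}$, and give all other items score $1$. Then $\sum_j\alpha_j=(1+o(\tau))Z$, where $Z=n-m+mh$.

If the loss is at most $\sqrt v\,\varepsilon$, then $|Z\hat\pi_i-\alpha_i|\le h(\sqrt v+o(1))\varepsilon$ for all $i$. This is less than half the distance between the two possible scores, so rounding recovers $\boldsymbol\alpha$. Under a uniform prior, maximum likelihood maximizes the probability of exact recovery. It therefore suffices to show that, with high probability, changing one score strictly increases the likelihood.

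Condition on the scores and the graph. With high probability, at least $m/3$ items have score $h$. Each of them has $(1+o(1))np$ neighbors, of which $o(np)$ lie in $[m]$. For such an item $i$, put $z_j=p_{ij}p_{ji}$. By Taylor expansion, lowering its score changes the log-likelihood by
$$F=2\tau k\sum_{j\sim i}\big(p_{ji}-\hat p_{ji}-\tau z_j+O(\tau^2)\big),$$
where the remainder does not depend on the outcomes.

Lower each winning probability of $i$ by $\sqrt{v_2}\,\varepsilon z_j$. Then $\mathbb E'F>0$. Since $\sum_{j\sim i}z_j=(1+o(1))np/V_{\max}$, condition (11) holds with $\kappa=v_2/V_{\max}<1$. Lemma C.1 and Finner's inequality show that $F>0$ for some $i$ with high probability. Averaging over the prior yields the required deterministic scores. ∎

### D.4 Proof of Theorem 4.3

By Appendix A, the rule is gap-restoring and satisfies (2) with high probability. Applying the norm bound to the indicator vector of $B_b$ gives
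$$\sum_i\Big(\sum_{j\in B_b}w_{ij}-p|B_b|\Big)^2\le n^2p\log^2n.$$
Call $i$ exceptional if one of these $r$ differences exceeds $np/\log n$ in absolute value. There are at most $r\log^4(n)/p=n^{\theta+o(1)}$ exceptional items.

For the other items of $B_a$, we have $V(\alpha_i,\nu_i)=V_{\rm ER}(y_a)+o(1)$. For an exceptional item, $\nu_i$ still has mass $1+o(1)$, so Lemma 5.2 gives $V(\alpha_i,\nu_i)\le V_{\max}+o(1)$. By (3) and (5), the conditional probability that $\max_{i\in B_a}|\xi_i|>\sqrt z\,\varepsilon$ is at most
$$n^{1-z/V_{\rm ER}(y_a)+o(1)}+n^{\theta-z/V_{\max}+o(1)}.$$
This tends to zero if $z>\max\{V_{\rm ER}(y_a),\theta V_{\max}\}$. Lemma 5.1 completes the proof. ∎

### D.5 Proof of Proposition 4.5

Choose $\delta\to0$ with $\delta np/\log^3n\to\infty$. Assign each edge independently to a pilot graph with probability $\delta$. The pilot graph is semi-random with base rate $\delta p$. By the proof of Theorem 3.2(1), its unweighted estimate satisfies $\tilde\pi_i=(1+o(1))\pi_i$ for all $i$, with high probability.

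Give the pilot edges weight zero. Give every other edge the weight
$$w_{ij}=\frac{2\min_l\tilde\pi_l}{\tilde\pi_i+\tilde\pi_j}\in\Big[\frac1{2h},1\Big].$$
These remaining edges form a semi-random graph with base rate $(1-\delta)p$, so $\lambda\ge cnp$ with high probability. Given the scores and both graphs, their outcomes are independent of the weights. For $i\in B_a$, the equality in (3) gives
$$\operatorname{Var}(\xi_i)=\frac{1+o(1)}k\Big(\sum_{j:\,w_{ij}>0}\frac{\alpha_i\alpha_j}{(\alpha_i+\alpha_j)^2}\Big)^{-1}\le\frac{V_{\rm eff}(y_a)+o(1)}{npk}.$$
The claim follows from (5) and Lemma 5.1. ∎
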